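# Estimation of integrated covariances in the presence of nonsynchronicity, microstructure noise and idiosyncratic jumps of arbitrary activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Itô semimartingales are observed with noise at nonsynchronous random times. Koike showed that their integrated covariance can be estimated with a mixed normal limit at the optimal rate when all jumps have finite variation. We show that only the co-jumps need to be restricted in this way. We construct an estimator whose rate and limit law are those of the pre-averaged Hayashi–Yoshida estimator in the model without jumps, whenever the activity index of the co-jumps is less than one. The other jumps may have any activity up to and including 2, and their Lévy measures are unknown and of arbitrary shape. Their compensators must satisfy a continuity condition in time, which is void for jumps of finite variation. Endogenous noise and dependent sampling times are allowed. For every co-jump index greater than one, we show that no estimator attains the usual rate and that ours comes arbitrarily close to the best exponent.

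*Keywords*: Co-jumps; Deconvolution; Hayashi–Yoshida estimator; Infinite variation; Integrated covariance; Market microstructure noise; Nonsynchronous observations; Pre-averaging.

## 1 Introduction

High-frequency data are widely used to measure how asset prices move together. For two semimartingales $Z^1$ and $Z^2$ this co-movement has a continuous and a discontinuous part:

$$[Z^1,Z^2]_t=\langle Z^{1,c},Z^{2,c}\rangle_t+\sum_{s\le t}\Delta Z^1_s\Delta Z^2_s. \tag{1.1}$$

The first term is the *integrated covariance*, and the second is the sum of the *co-jumps*. They describe different risks, so one wants to estimate them separately. A jump of one price alone, which we call *idiosyncratic*, does not appear in (1.1) at all.

Transaction data are noisy and nonsynchronous. For continuous prices, Christensen et al. [4] dealt with both features by combining pre-averaging [7] with the method of Hayashi and Yoshida [6], and Koike [11] proved a central limit theorem under random sampling. Koike [12] then added a threshold to remove jumps. His pre-averaged truncated Hayashi–Yoshida (PTHY) estimator is asymptotically mixed normal at the optimal rate $n^{1/4}$, where $n$ is the sampling frequency. The theorem requires the jumps of *each* price to have activity index less than one. Bibinger and Winkelmann [1] developed a truncated spectral estimator, whose limit theory also concerns jumps of finite variation.

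Jumps of infinite variation slow down threshold estimators even in the absence of noise; see Mancini [15]. Two remedies are known. The first is to assume that the small jumps resemble those of stable processes, so that the bias has a known form. This was done for the integrated volatility by Jacod and Todorov [9] and Boniece et al. [2], and under noise by Jacod and Todorov [10]. Jacod and Reiß [8] showed that the usual rate for the volatility is lost if the activity alone is bounded. The second remedy is specific to covariances. Papagiannouli [16] showed that, for a Lévy process observed synchronously and without noise, the minimax rate depends only on the activity of the co-jumps. Her argument uses independent and identically distributed increments. We know of no central limit theorem for noisy or nonsynchronous data that admits infinite variation jumps of unspecified form.

This article proves such a theorem, under the conditions that [12] imposes on the sampling times, the noise and the continuous parts. Our estimator replaces each pre-averaged return by a bounded function of that return and of a few earlier ones. The function is chosen so that, on average, it undoes the convolution with the unknown law of the jumps. We obtain three results.

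1. If the co-jump index is less than one, the limit theorem of [12] holds with the same asymptotic variance. The idiosyncratic jumps may be, for example, integrals of Itô semimartingales with respect to arbitrary pure-jump Lévy processes.
2. In the finite variation setting of [12], the theorem needs no additional hypothesis. It covers every index below one with eight noise moments. In [12] the admissible indices depend on the sampling scheme, and the number of moments required diverges as the index approaches one.
3. The critical value one for the co-jump index cannot be raised by any estimator.

Section 2 recalls the model and the limit theorem for continuous prices. Section 3 defines the estimator and states the results. Section 4 gives examples and an application to co-jumps. The proofs are in the Appendix.

## 2 Review of the continuous case

The framework of this section is that of [11, 12].

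Let $(\Omega^{(0)},\mathcal F^{(0)},\mathbf F^{(0)},P^{(0)})$ be a stochastic basis. For each $t$, let $Q_t$ be a centered probability kernel from $(\Omega^{(0)},\mathcal F^{(0)}_t)$ to $\mathbb R^2$, with covariance matrix $\Psi_t$. We work on the product extension carrying variables $\zeta_t=(\zeta^1_t,\zeta^2_t)$ that are independent with laws $Q_t$ given $\mathcal F^{(0)}$. Its filtration is $\mathcal F_t=\bigcap_{s>t}\mathcal F^{(0)}_s\vee\sigma(\zeta_u;u\le s)$. Every $\mathbf F^{(0)}$-martingale remains a martingale there. A *localizing sequence* is a sequence of $\mathbf F^{(0)}$-stopping times $\sigma_k\uparrow\infty$. A process is *locally bounded* if it is bounded on each $[0,\sigma_k)$ for such a sequence.

Let $X^l$ and $\underline X^l$ $(l=1,2)$ be continuous $\mathbf F^{(0)}$-semimartingales with finite variation parts $A^l$ and $\underline A^l$. The two components are observed at $\mathbf F^{(0)}$-stopping times $S^i\uparrow\infty$ and $T^j\uparrow\infty$ $(i,j\ge0)$, which depend on $n$. We put $S^{-1}=T^{-1}=0$. A positive sequence $b_n\to0$ gives the order of the durations. The observation errors are

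$$U^1_{S^i}=b_n^{-1/2}(\underline X^1_{S^i}-\underline X^1_{S^{i-1}})+\zeta^1_{S^i},\qquad U^2_{T^j}=b_n^{-1/2}(\underline X^2_{T^j}-\underline X^2_{T^{j-1}})+\zeta^2_{T^j},$$

and the data are $\mathsf X^l=X^l+U^l$.

Starting from $t^1_0=S^0$ and $t^2_0=T^0$, define

$$R^k=t^1_k\vee t^2_k,\qquad t^1_{k+1}=\min\{S^i:S^i>R^k\},\qquad t^2_{k+1}=\min\{T^j:T^j>R^k\}.$$

The $R^k$ are the *refresh times*, and $R^{k-1}<t^l_k\le R^k$.

Take integers $k_n=\theta b_n^{-1/2}+o(b_n^{-1/4})$ with $\theta>0$. Let $g$ be continuous and piecewise $C^1$ on $[0,1]$, with piecewise Lipschitz derivative, $g(0)=g(1)=0$ and $\psi_{HY}:=\int_0^1g\ne0$. The pre-averaged returns are

$$\overline{\mathsf X}^l_i=\sum_{p=1}^{k_n-1}g(p/k_n)\big(\mathsf X^l_{t^l_{i+p}}-\mathsf X^l_{t^l_{i+p-1}}\big).$$

Let $\bar K^{ij}$ be the indicator that $[t^1_i,t^1_{i+k_n})$ and $[t^2_j,t^2_{j+k_n})$ intersect, and put

$$\underline s^{ij}=t^1_i\wedge t^2_j,\qquad \overline s^{ij}=t^1_{i+k_n}\vee t^2_{j+k_n},\qquad \ell^{ij}=\overline s^{ij}-\underline s^{ij}.$$

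**Definition 2.1** (Pre-averaged Hayashi–Yoshida estimator).

$$\widehat{PHY}(\mathsf X^1,\mathsf X^2)^n_t=\frac1{(\psi_{HY}k_n)^2}\sum_{i,j:\ \overline s^{ij}\le t}\overline{\mathsf X}^1_i\,\overline{\mathsf X}^2_j\,\bar K^{ij}.$$

Let $\Gamma^k=[R^{k-1},R^k)$. Let $\check I^l_k=(\check t^l_k,t^l_k]$, where $\check t^l_k$ is the observation time of component $l$ that precedes $t^l_k$. Let $\mathbf H^n=(\mathcal H^n_t)$ be filtrations to which the counting processes of $(R^k)_{k\ge1}$, $(t^1_k)_{k\ge1}$ and $(t^2_k)_{k\ge1}$ are adapted. For $s\in\Gamma^k$ set

$$\chi^n_s=P(t^1_k=t^2_k\mid\mathcal H^n_{R^{k-1}}),\qquad G(\rho)^n_s=E[(|\Gamma^k|/b_n)^\rho\mid\mathcal H^n_{R^{k-1}}],\qquad F(\rho)^{n,l}_s=E[(|\check I^l_k|/b_n)^\rho\mid\mathcal H^n_{t^l_{k-1}}],$$

$$F(1)^{n,1*2}_s=b_n^{-1}E\big[|\check I^1_k\cap\check I^2_k|+|\check I^1_{k+1}\cap\check I^2_k|+|\check I^1_k\cap\check I^2_{k+1}|\ \big|\ \mathcal H^n_{R^{k-1}}\big].$$

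We say that processes $V^n$ *stabilize* at a càdlàg $\mathbf F^{(0)}$-adapted process $V$ if there are càdlàg $\mathbf H^n$-adapted processes with two properties. They converge to $V$ in probability for the Skorokhod topology, and they agree with $V^n$ at $R^{k-1}$ for all $k$ outside a random set whose cardinality is tight in $n$.

Fix $1/2<\xi<\xi'<1$. The following conditions are understood to hold for every $t$.

**[A1′]**

- (i) $G(1)^n$ stabilizes at $G$, and neither $G$ nor $G_-$ vanishes.
- (ii) $\sup_{s\le t}G(\rho)^n_s$ is tight for some $\rho\ge1/\xi'$.
- (iii) $\chi^n$ stabilizes at $\chi$.
- (iv) $F(1)^{n,l}$ stabilizes at $F^l$ for $l=1,2,1*2$.
- (v) $\sup_{s\le t}F(\rho')^{n,l}_s$ is tight for $l=1,2$ and some $\rho'\ge1/\xi'$.

**[A2]** The $S^i$ and $T^j$ are stopping times of the filtration $\big(\mathcal F^{(0)}_{(t-b_n^{\xi-1/2})_+}\big)_{t\ge0}$.

**[A3]** Each bracket of two processes among $X^1,X^2,\underline X^1,\underline X^2$ has a càdlàg density $\vartheta$ adapted to $\mathbf H^n$. For a localizing sequence, all $\lambda>0$ and all bounded $\mathbf F^{(0)}$-stopping times $\tau_1,\tau_2$,

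$$E[|\vartheta_{\tau_1\wedge\sigma_k}-\vartheta_{\tau_2\wedge\sigma_k}|^2\mid\mathcal F_{\tau_1\wedge\tau_2}]\le C_{k,\lambda}E[|\tau_1-\tau_2|^{1-\lambda}\mid\mathcal F_{\tau_1\wedge\tau_2}]. \tag{2.1}$$

**[A4]** $\xi'>9/10$, and $r_n(t):=\sup_i(S^i\wedge t-S^{i-1}\wedge t)\vee\sup_j(T^j\wedge t-T^{j-1}\wedge t)=o_p(b_n^{\xi'})$.

**[A5]** $A^l$ and $\underline A^l$ have càdlàg densities. For a localizing sequence these satisfy (2.1) whenever $\tau_1$ is deterministic, with some $\lambda=\lambda_k\in(0,3/4)$.

**[A6]** $\sum_k|\Gamma^k\cap[0,t)|^2=O_p(b_n)$.

**[N$_8$]** $\int|z|^8Q_t(dz)$ is locally bounded, and $\Psi$ is càdlàg and quasi-left continuous. For a localizing sequence, all $\lambda>0$ and all $s\le t$,
$$E[|\Psi_{t\wedge\sigma_k}-\Psi_{s\wedge\sigma_k}|^2\mid\mathcal F_s]\le C_{k,\lambda}(t-s)^{1-\lambda}.$$

We write **[A]** for all these conditions together. When $\underline X^1=\underline X^2=0$, parts (iv) and (v) of [A1′] are omitted.

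Extend $g$ and $g'$ by zero, and put $\psi_{f_1,f_2}(x)=\int_0^1\int_{x+u-1}^{x+u+1}f_1(u)f_2(v)\,dv\,du$. Let $\kappa,\widetilde\kappa,\overline\kappa$ be the integrals over $[-2,2]$ of $\psi_{g,g}^2,\psi_{g',g'}^2,\psi_{g,g'}^2$, respectively. Stable convergence in law is denoted by $\to^{d_s}$.

**Theorem 2.1** (Koike [11], Theorem 3.1). *Under* [A],

$$b_n^{-1/4}\{\widehat{PHY}(\mathsf X^1,\mathsf X^2)^n-[X^1,X^2]\}\to^{d_s}\int_0^\cdot w_s\,d\widetilde W_s\quad\text{in }\mathbb D(\mathbb R_+),$$

*where $\widetilde W$ is a standard Wiener process independent of $\mathcal F$, and*

$$\begin{aligned}w^2=\psi_{HY}^{-4}\Big[&\theta\kappa\{[X^1]'[X^2]'+([X^1,X^2]')^2\}G+\theta^{-3}\widetilde\kappa\{\overline\Psi^{11}\overline\Psi^{22}+(\overline\Psi^{12})^2\}G^{-1}\\&+\theta^{-1}\overline\kappa\big\{[X^1]'\overline\Psi^{22}+[X^2]'\overline\Psi^{11}+2[X^1,X^2]'\overline\Psi^{12}-([\underline X^1,X^2]'F^1-[X^1,\underline X^2]'F^2)^2G^{-1}\big\}\Big]\end{aligned}\tag{2.2}$$

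*with $\overline\Psi^{ll}=\Psi^{ll}+[\underline X^l]'F^l$ and $\overline\Psi^{12}=\Psi^{12}\chi+[\underline X^1,\underline X^2]'F^{1*2}$.*

## 3 Main results

From now on the data are $\mathsf Z^l=Z^l+U^l$, where $Z=(Z^1,Z^2)$ is an $\mathbf F^{(0)}$-semimartingale with jump measure $\mu$.

### 3.1 Assumptions on the jumps

The first condition says that $Z$ is an Itô semimartingale with locally bounded characteristics.

**[K]** The compensator of $\mu$ is $\nu=\nu_t(dx)\,dt$, the process $\int(|x|^2\wedge1)\nu_t(dx)$ is locally bounded, and

$$Z^l=X^l+B^l+(x_l1_{\{|x_l|\le1\}})\star(\mu-\nu)+(x_l1_{\{|x_l|>1\}})\star\mu,$$

where $B^l$ is adapted and absolutely continuous with a locally bounded density.

The second condition involves only the co-jumps, because its integrand vanishes on the axes. Let $\gamma\in[0,2)$.

**[J$_\gamma$]** The process $\displaystyle\sup_{0<\varepsilon\le1}\varepsilon^{\gamma-2}\int(|x_1|\wedge\varepsilon)(|x_2|\wedge\varepsilon)\,\nu_t(dx)$ is locally bounded.

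We call $\gamma$ the *co-jump index*. With the convention $0^0=0$, the condition holds if $\int(|x_1x_2|\wedge1)^{\gamma/2}\nu_t(dx)$ is locally bounded, which is the condition of [16]. For $\gamma\le1$ it suffices that $\int(|x_1|\wedge|x_2|\wedge1)^\gamma\nu_t(dx)$ be locally bounded. Thus only the smaller of two simultaneous jumps matters.

The third condition concerns variation in time. Let $\nu^l_t$ be the $l$-th marginal of $\nu_t$, restricted to $\mathbb R\setminus\{0\}$. For a measure $\pi$ with finite second moment, write

$$\Lambda(\pi,u)=\int(e^{\mathrm iux}-1-\mathrm iux)\,\pi(dx).$$

Let $\alpha\in(0,1/2]$ and $\beta\in[1,2]$.

**[R$_{\alpha,\beta}$]** For $l=1,2$ we have $\nu^l_t=\dot\nu^l_t+\ddot\nu^l_t$, a sum of two nonnegative predictable kernels. There are a localizing sequence and constants $C_k$ such that, for $t<\sigma_k$, the measure $\dot\nu^l_t$ is carried by $[-C_k,C_k]$ and $\int(|x|\wedge1)\ddot\nu^l_t(dx)\le C_k$. Moreover, for all $u\in\mathbb R$ and $s\le t$,

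$$E\big[|\Lambda(\dot\nu^l_t,u)-\Lambda(\dot\nu^l_s,u)|^21_{\{t<\sigma_k\}}\big]\le C_k|u|^{2\beta}(t-s)^{2\alpha}.$$

No continuity is required of the finite variation part $\ddot\nu^l$. The case $\alpha=1/2$, $\beta=2$ allows arbitrary Lévy measures; see Section 4.1. Continuity conditions of this type were used for other problems by Bull [3] and Liu [14].

### 3.2 Construction of the estimator

A heuristic count shows why truncation alone is not enough. At a threshold $\varepsilon$, the undetected co-jumps contribute about $\varepsilon^{2-\gamma}$. Idiosyncratic jumps of index $\beta$ cause a fraction of about $b_n^{1/2}\varepsilon^{-\beta}$ of the windows to be discarded, together with the covariance they carry. These errors cannot both be $o(b_n^{1/4})$ when $\beta+\gamma\ge2$. We therefore correct the effect of the idiosyncratic jumps to a high order.

Fix an integer $d\ge1$ and a function $f\in C^\infty_c(\mathbb R)$ with $f(x)=x$ on $[-1,1]$. Put $f_v(x)=vf(x/v)$, and for an exponent $\varpi$ set

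$$\varepsilon_n=b_n^\varpi,\qquad\delta_n=b_n^{1/9},\qquad m_n=\lceil b_n^{-1/4}\rceil.$$

Define

$$\Theta_n(y_0,\dots,y_d)=\sum_{I\subset\{1,\dots,d\}}(-1)^{|I|}\frac{d+1}{|I|+1}\,f_{\varepsilon_n}\Big(y_0+\sum_{r\in I}y_r\Big)+\frac1d\sum_{r=1}^df_{\delta_n}(y_r). \tag{3.1}$$

For $d=1$ this is $2f_{\varepsilon_n}(y_0)-f_{\varepsilon_n}(y_0+y_1)+f_{\delta_n}(y_1)$.

The argument $y_0$ will be a pre-averaged return. The other arguments are obtained by moving its window back in calendar time. The moved grid points are not observation times, so we use the average of the last $m_n$ refreshed prices:

$$\mathsf Z^l[s]=\frac1{m_n}\sum_k\mathsf Z^l_{t^l_k}1_{\{R^k\le s<R^{k+m_n}\}},\qquad\overline{\mathsf Z}^l_i(H)=\sum_{p=1}^{k_n-1}g(p/k_n)\big(\mathsf Z^l[t^l_{i+p}-H]-\mathsf Z^l[t^l_{i+p-1}-H]\big).$$

**Definition 3.1** (Pre-averaged deconvolved Hayashi–Yoshida estimator). For a pair $(i,j)$ and $1\le r\le d$, put $H^{1,r}=2r\ell^{ij}$ and $H^{2,r}=2(d+r)\ell^{ij}$, and let

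$$\mathbf Y^1_{ij}=\big(\overline{\mathsf Z}^1_i,\overline{\mathsf Z}^1_i(H^{1,1}),\dots,\overline{\mathsf Z}^1_i(H^{1,d})\big),\qquad\mathbf Y^2_{ij}=\big(\overline{\mathsf Z}^2_j,\overline{\mathsf Z}^2_j(H^{2,1}),\dots,\overline{\mathsf Z}^2_j(H^{2,d})\big).$$

The *PDHY estimator* is

$$\widehat{PDHY}(\mathsf Z^1,\mathsf Z^2)^n_t=\frac1{(\psi_{HY}k_n)^2}\sum_{i,j:\ \underline s^{ij}\ge b_n^{1/3},\ \overline s^{ij}\le t}\Theta_n(\mathbf Y^1_{ij})\,\Theta_n(\mathbf Y^2_{ij})\,\bar K^{ij}.$$

Adding further copies of an error and then extrapolating is the idea behind SIMEX (Cook and Stefanski [5]) and the bootstrap bias reduction of Koltchinskii and Zhilova [13]. In those methods the law of the error is known. Here the copies come from the data, and each is contaminated by diffusion and noise with its own unknown variance. The coefficients in (3.1) are chosen to cope with this. They are the coefficients of the polynomial

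$$\mathcal R(z_1,\dots,z_d)=(d+1)\int_0^1\prod_{r=1}^d(1-sz_r)\,ds,$$

which satisfies, for every complex $p$,

$$p\,\mathcal R(pz_1,\dots,pz_d)-\mathcal R(z_1,\dots,z_d)=(d+1)\int_1^p\prod_{r=1}^d(1-sz_r)\,ds. \tag{3.2}$$

In the proof, $p$ is the characteristic function of the jumps in a window and $z_r$ is that of the $r$-th contamination. All of them are close to 1. By (3.2), $p$ drops out up to an error of order $d+1$, even when the $z_r$ differ. The last sum in (3.1) prevents the copies from increasing the asymptotic variance.

The tuning parameters are subject to the following condition.

**[T]** $\dfrac19\le\varpi<\dfrac d{4d+2}$ and $2(\beta-1)\varpi<\alpha$.

### 3.3 Limit theorems

**Theorem 3.1.** *Suppose* [A], [K], [J$_\gamma$], [R$_{\alpha,\beta}$] *and* [T] *hold. Then for every $t>0$,*

$$\sup_{s\le t}\big|\widehat{PDHY}(\mathsf Z^1,\mathsf Z^2)^n_s-\widehat{PHY}(\mathsf X^1,\mathsf X^2)^n_s\big|=o_p(b_n^{1/4})+O_p(\varepsilon_n^{2-\gamma}).$$

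The proof is in Appendix A. The next two theorems follow directly from Theorems 2.1 and 3.1.

**Theorem 3.2** (Consistency and rate). *Under the assumptions of Theorem 3.1, for every $t>0$,*

$$\sup_{s\le t}\big|\widehat{PDHY}(\mathsf Z^1,\mathsf Z^2)^n_s-[X^1,X^2]_s\big|=O_p\big(b_n^{1/4}+b_n^{\varpi(2-\gamma)}\big).$$

*If $\alpha=1/2$ and $\gamma\ge1$, then for any $a<(2-\gamma)/4$ one can choose $d$ and $\varpi$ so that the error is $o_p(b_n^a)$.*

**Theorem 3.3** (Asymptotic mixed normality). *Suppose* [A], [K], [J$_\gamma$] *and* [R$_{\alpha,\beta}$] *hold with*

$$\gamma<1\qquad\text{and}\qquad\beta<1+2\alpha(2-\gamma). \tag{3.3}$$

*Then there are $d$ and $\varpi$ satisfying* [T] *and $\varpi>1/(8-4\gamma)$. For every such choice,*

$$b_n^{-1/4}\{\widehat{PDHY}(\mathsf Z^1,\mathsf Z^2)^n-[X^1,X^2]\}\to^{d_s}\int_0^\cdot w_s\,d\widetilde W_s\quad\text{in }\mathbb D(\mathbb R_+),$$

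*with $\widetilde W$ and $w$ as in Theorem 2.1.*

For $\alpha=1/2$, condition (3.3) is simply $\gamma<1$, whatever the value of $\beta\le2$. One may then take any $d>1/(2-2\gamma)$ and any $\varpi$ strictly between $1/(8-4\gamma)$ and $d/(4d+2)$. Only an upper bound for $\gamma$ is needed to tune the estimator.

**Remark 3.1.** Theorem 3.6 of [12] assumes [A] and a condition [K$_{\beta_0}$]. Under that condition the jumps of each $Z^l$ are driven by a Poisson random measure. The jump coefficient is locally dominated by a deterministic function $\psi$ such that $1\wedge\psi^{\beta_0}$ is integrable. The theorem requires

$$\beta_0<2-\frac1{2\xi'-1}<1.$$

Its two conditions on the threshold also force the noise to have moments of an order greater than $(4-3\beta_0)/(1-\beta_0)$.

For $\beta_0<1$, condition [K$_{\beta_0}$] implies [K], [J$_{\beta_0}$] and, with $\dot\nu^l=0$, [R$_{1/2,1}$]. Hence Theorem 3.3 covers every model of that theorem and gives the same limit. It does so for all $\beta_0<1$ and all $\xi'>9/10$, with eight moments.

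### 3.4 Sharpness of the condition on the co-jumps

**Theorem 3.4.** *Let $S^i=T^i=i/n$, $b_n=1/n$, $\underline X^l=0$ and $Q_t=N(0,I_2)$. Let $\gamma\in(1,2)$ and $a>(2-\gamma)/4$. For every sequence of estimators $\widehat C_n$ based on the data in $[0,1]$, there is a Lévy process $Z$, not depending on $n$, that satisfies* [A], [K], [J$_\gamma$] *and* [R$_{1/2,2}$] *and for which $n^a(\widehat C_n-[X^1,X^2]_1)$ is not tight.*

The proof is in Appendix B. The choice $a=1/4$ shows that Theorem 3.3 has no analogue for any $\gamma>1$. The theorem also shows that the exponent $(2-\gamma)/4$ in Theorem 3.2 cannot be improved.

We do not settle whether a central limit theorem holds at $\gamma=1$. Nor do we claim that the second inequality in (3.3) is optimal when $\alpha<1/2$.

## 4 Some related topics

### 4.1 Models covered by the assumptions

Let $\pi$ be a Lévy measure, let $\pi_0$ be its restriction to $[-1,1]$, and suppose $\int|x|^\beta\pi_0(dx)<\infty$. This is no restriction when $\beta=2$. Suppose that $\nu^l_t$ is the image of $\lambda_t\pi$ under $x\mapsto\eta_tx$. Assume that the predictable processes $\lambda\ge0$ and $\eta$ are locally bounded and, after localization, $\alpha$-Hölder continuous in $L^2$. Left limits of Itô semimartingales with locally bounded characteristics have these properties with $\alpha=1/2$.

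Take for $\dot\nu^l_t$ the image of $\lambda_t\pi_0$. Then

$$\Lambda(\dot\nu^l_t,u)=\lambda_t\Lambda(\pi_0,\eta_tu),\qquad|\Lambda(\pi_0,u)|\le C|u|^\beta,\qquad|\partial_u\Lambda(\pi_0,u)|\le C|u|^{\beta-1},$$

so [R$_{\alpha,\beta}$] holds. The condition is also preserved under finite sums of kernels.

In particular, under [A], Theorem 3.3 applies to

$$Z^l=X^l+\int_0^\cdot\eta^l_{s-}\,dL^l_s+V^l,\qquad l=1,2.$$

Here the $\eta^l$ are Itô semimartingales as above, the $L^l$ are arbitrary pure-jump Lévy processes, and $V=(V^1,V^2)$ is a jump process satisfying [K$_{\beta_0}$] for some $\beta_0<1$. We assume that no two of $L^1,L^2,V$ jump at the same time. The $L^l$ need not be symmetric or stable-like. The $\eta^l$ and the volatilities may be driven by the prices and may jump with them.

### 4.2 Estimation of the sum of the co-jumps

Proposition 4.1 of [12] gives $\widehat{PHY}(\mathsf Z^1,\mathsf Z^2)^n_t=[Z^1,Z^2]_t+O_p(b_n^{1/4})$ under [A] and [K$_2$], provided that $[0,t]$ contains $O_p(b_n^{-1})$ refresh times. Lemma A.1 below shows that the proviso is automatic. Together with (1.1), this yields the following.

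**Corollary 4.1.** *Under* [K$_2$] *and the assumptions and tuning of Theorem 3.3, for every $t>0$,*

$$\widehat{PHY}(\mathsf Z^1,\mathsf Z^2)^n_t-\widehat{PDHY}(\mathsf Z^1,\mathsf Z^2)^n_t=\sum_{s\le t}\Delta Z^1_s\Delta Z^2_s+O_p(b_n^{1/4}).$$

# Appendix

## A Proof of Theorem 3.1

Fix a horizon $t_*$, and write $h=b_n^{1/2}$, $\varepsilon=\varepsilon_n$, $\delta=\delta_n$. By [T], $\varepsilon\le\delta\to0$, and for some $\lambda\in(0,1)$,

$$\frac{h^{1/2}}{\delta^2}\to0,\qquad\frac{h^d}{\varepsilon^{2d+1}}\to0,\qquad h^\alpha\varepsilon^{1-\beta}\to0,\qquad\frac{h^{1-\lambda}}{\varepsilon^2}\to0. \tag{A.1}$$

All estimates are for large $n$. The constants in $\lesssim$ and $O(\cdot)$ are deterministic and do not depend on $n$ or on the windows considered.

We bound the conditional mean and second moment of the difference between corresponding summands of the two estimators. Then we sum over time blocks of length $h$.

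### A.1 Sampling times and weights

Let $\Omega^K_n(t)$ be the event that every interval $(s,s+Kb_n^{3/4}]\subset[0,t]$ contains at least $2m_n$ and at most $K^2m_n$ refresh times.

**Lemma A.1.** *For all $t,\eta>0$ there is $K\ge1$ with $\liminf_nP(\Omega^K_n(t))\ge1-\eta$.*

*Proof.* For $k\ge2$ put $D_k=(|\Gamma^k|/b_n)\wedge b_n^{-1/10}$ and $e_k=E[D_k\mid\mathcal H^n_{R^{k-1}}]$. With $\rho>1$ from [A1′](ii),

$$G(1)^n_{R^{k-1}}-b_n^{(\rho-1)/10}G(\rho)^n_{R^{k-1}}\le e_k\le\big(G(\rho)^n_{R^{k-1}}\big)^{1/\rho}.$$

The process $|G|$ is bounded away from zero on compact intervals. By [A1′](i)–(ii) and [A4], there is therefore a constant $C$ such that, for large $n$, the following hold with probability at least $1-\eta/2$:

- $R^1\le2b_n^{9/10}$;
- every $k\ge2$ with $R^{k-1}\le t+1$ satisfies $|\Gamma^k|=b_nD_k$ and $e_k\le C$;
- all but at most $C$ of these $k$ satisfy $e_k\ge1/C$.

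The Azuma–Hoeffding inequality gives, for each $a\ge1$,

$$P\Big(\Big|\sum_{k=a+1}^{a+m_n}(D_k-e_k)\Big|>m_nb_n^{1/50}\Big)\le2\exp(-b_n^{-1/100}/2).$$

Take a union bound over $a\le b_n^{-2}$. With probability at least $1-\eta$,

$$(2C)^{-1}m_nb_n\le R^{a+m_n}-R^a\le2Cm_nb_n$$

for all such $a$ with $R^a\le t$. The lower bound shows that $R^a\le t$ forces $a=O(b_n^{-1})$, so the restriction $a\le b_n^{-2}$ is void. Since $m_nb_n\sim b_n^{3/4}$, any sufficiently large $K$ works. ∎

Fix $K$. It suffices to prove the theorem on $\Omega^K_n(t_*+1)$.

For an integer $q\ge1$ with $qh\le t_*+1$, let $\mathcal P_q$ be the set of pairs $(i,j)$ with $\bar K^{ij}=1$ and $\overline s^{ij}\in((q-1)h,qh]$. We set $\mathcal P_q=\emptyset$ outside $\Omega^K_n(qh)$. On that event, for $x\ge b_n^{3/4}$ and intervals within $[0,qh]$:

- an interval of length $x$ contains $O(x/b_n)$ of the times $R^k,t^1_k,t^2_k$;
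- an interval containing at most $x/b_n$ refresh times has length $O(x)$.

Consequently

$$h\lesssim\ell^{ij}\lesssim h\quad\text{for }(i,j)\in\mathcal P_q,\qquad\#\mathcal P_q\lesssim k_n^2. \tag{A.2}$$

Choose a fixed integer $A$ such that $(4d+2)\ell^{ij}\le(A-1)h$ for all these pairs, and put $\tau_q=(q-A)h$. Let $\mathcal T_q$ be the set of times $t^l_k$ in $(\tau_q,qh]$, again taken empty outside $\Omega^K_n(qh)$. Then $\#\mathcal T_q\lesssim1/h$.

Since $Ah\le b_n^{\xi-1/2}$, condition [A2] shows that the whole sampling design on $[0,qh]$ is $\mathcal F^{(0)}_{\tau_q\vee0}$-measurable. In particular, so are $\mathcal P_q$ and $\mathcal T_q$.

Let $\mathcal P'_q$ consist of the pairs in $\mathcal P_q$ with $\underline s^{ij}\ge b_n^{1/3}$. Unless stated otherwise, $q$ ranges over $b_n^{1/3}\le qh\le t_*+1$, so that $\tau_q\ge h$. For $(i,j)\in\mathcal P'_q$, write $Y^{l,r}$ $(0\le r\le d)$ for the coordinates of $\mathbf Y^l_{ij}$, and put $H^{l,0}=0$.

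**Lemma A.2.** *For $(i,j)\in\mathcal P'_q$,*

$$Y^{l,r}=\int_{\tau_q}^{qh}\phi^{l,r}_s\,dZ^l_s+\int_{\tau_q}^{qh}\underline\phi^{l,r}_s\,d\underline X^l_s+\sum_{t\in\mathcal T_q}a^{l,r}_t\zeta^l_t, \tag{A.3}$$

*where the step functions $\phi^{l,r},\underline\phi^{l,r}$ and the numbers $a^{l,r}_t$ are $\mathcal F^{(0)}_{\tau_q}$-measurable. With $\phi^{\circ l,r}_s:=\phi^{l,0}_{s+H^{l,r}}$, we have*

$$|\phi^{l,r}|+|\underline\phi^{l,r}|\lesssim1,\qquad|a^{l,r}|\lesssim h,\qquad|\phi^{l,r}-\phi^{\circ l,r}|\lesssim h^{1/2}.$$

*All four weights vanish outside $[\underline s^{ij}-H^{l,r}-\ell^{ij}/2,\ \overline s^{ij}-H^{l,r}]$. These intervals are pairwise disjoint, except that the two with $r=0$ coincide.*

*Proof.* Take $l=1$; the other case is the same. Put $g^\flat_p=g(p/k_n)-g((p+1)/k_n)$ for $0\le p<k_n$. Then $|g^\flat_p|\lesssim h$ and $\sum_pg^\flat_p=0$. Let $s_p=t^1_{i+p}-H^{1,r}$.

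Summation by parts gives $Y^{1,r}=\sum_ta_t\mathsf Z^1_t$. For $r=0$ the nonzero weights are among $a_{s_p}=g^\flat_p$. For $r\ge1$ they are among

$$a_{t^1_k}=m_n^{-1}\sum_pg^\flat_p1_{\{R^k\le s_p<R^{k+m_n}\}}.$$

Each $p$ contributes to exactly $m_n$ indices $k$, and the corresponding intervals $\check I^1_k$ lie in $[s_p-Cb_n^{3/4},s_p]$. Each $k$ receives contributions from $O(m_n)$ values of $p$. In both cases, then, $|a_t|\lesssim h$, $\sum_t|a_t|\lesssim1$ and $\sum_ta_t=0$.

Now (A.3) holds with

$$\phi_s=\sum_ta_t1_{\{s\le t\}},\qquad\underline\phi=h^{-1}\sum_ka_{t^1_k}1_{\check I^1_k}.$$

Both functions are bounded, the second because the $\check I^1_k$ are disjoint. The claim about supports follows from $b_n^{3/4}=o(\ell^{ij})$.

Finally, $\phi^{\circ1,r}_s=\sum_pg^\flat_p1_{\{s\le s_p\}}$. The contributions of $p$ to $\phi_s$ and to $\phi^{\circ1,r}_s$ differ only if $s_p\in[s,s+Cb_n^{3/4}]$. There are $O(m_n)$ such $p$, so the difference is $O(m_nh)=O(h^{1/2})$. ∎

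### A.2 Localization and oscillation of the coefficients

Let $\sigma$ be the minimum of the $k$-th terms of all the localizing sequences involved, including one that bounds the densities in [A3] and [A5]. Stop $Z,X,\underline X$ at $\sigma$, and replace $\zeta_t$ by $\zeta_t1_{\{t<\sigma\}}$. Delete from each $Z^l$ the jumps whose modulus exceeds a constant larger than $C_k\vee1$. Keep the sampling times unchanged.

If $k$ and this constant are large, the data on $[0,t_*]$ change only with small probability, uniformly in $n$. We may therefore work with the modified processes, and we keep the same notation for them.

Let $c_t$ be the density of the $4\times4$ covariation matrix of $(X^1,X^2,\underline X^1,\underline X^2)$, and let $\mathsf b^0_t$ be the drift of this process. Let $\mathsf b_t$ be the drift of $(Z^1,Z^2,\underline X^1,\underline X^2)$ when all jumps are compensated. The following are now bounded:

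$$\mathsf b,\quad\mathsf b^0,\quad c,\quad\int|z|^8Q_t(dz),\quad\int|x|^2\nu_t(dx),\quad\int|x|\ddot\nu^l_t(dx),\quad\text{and the process in [J}_\gamma].$$

Moreover, for $s\le t$ and any $\mathcal F^{(0)}_s$-measurable $t'\in[s,t]$,

$$\begin{aligned}E|c_t-c_s|^2+E|\Psi_{t'}-\Psi_s|^2&\lesssim(t-s)^{1-\lambda}+P(s<\sigma\le t),\\E|\Lambda(\dot\nu^l_t,u)-\Lambda(\dot\nu^l_s,u)|^2&\lesssim|u|^{2\beta}(t-s)^{2\alpha}+u^4P(s<\sigma\le t).\end{aligned}\tag{A.4}$$

For the random time $t'$, apply [N$_8$] to discrete approximations from above and use right continuity.

For a process or kernel $\vartheta$, let $\bar\vartheta_q=h^{-1}\int_{\tau_q-h}^{\tau_q}\vartheta_s\,ds$. This is $\mathcal F^{(0)}_{\tau_q}$-measurable. Define

$$\Delta_{q,s}(u)=\sum_{l=1}^2\sum_{v\in\{\varepsilon,\delta\}}v\,|\Lambda(\nu^l_s,u/v)-\Lambda(\bar\nu^l_q,u/v)|,\qquad\varrho_s=\delta+\int(|x|^2\wedge\delta|x|)\,\nu_s(dx),$$

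$$\mathcal E_{q,s}=|\mathsf b_s-\bar{\mathsf b}_q|+|\mathsf b^0_s-\bar{\mathsf b}^0_q|+\frac{|c_s-\bar c_q|+h^{1/2}}\varepsilon+\int\frac{\Delta_{q,s}(u)}{|u|(1+|u|)^3}\,du+\varrho_s,$$

$$\eta_q=\Big(E\Big[\int_{\tau_q}^{qh}\mathcal E_{q,s}^2\,ds+\frac{h^2}{\varepsilon^2}\sum_{t\in\mathcal T_q}|\Psi_t-\Psi_{\tau_q}|^2\ \Big|\ \mathcal F_{\tau_q}\Big]\Big)^{1/2}.$$

Note that $\eta_q\ge h/\varepsilon$.

**Lemma A.3.** *We have $\sum_qE\eta_q^2\to0$, and hence $\sum_qE\eta_q=o(h^{-1/2})$.*

*Proof.* Consider the seminorm given by $\|\vartheta\|_n^2=\sum_qE\int_{\tau_q}^{qh}|\vartheta_s-\bar\vartheta_q|^2ds$. By Jensen's inequality,

$$\|\vartheta\|_n^2\lesssim\sup_{0\le x\le(A+1)h}E\int_x^{t_*+1}|\vartheta_s-\vartheta_{s-x}|^2\,ds.$$

Translations are continuous in $L^2$. Hence $\|\vartheta^n\|_n\to0$ whenever the $\vartheta^n$ are uniformly bounded and converge pointwise.

This applies to $\mathsf b$ and $\mathsf b^0$. For fixed $u$ it also applies to $v\Lambda(\ddot\nu^l_s,u/v)$, which is $O(|u|)$ and tends to $-\mathrm iu\int x\,\ddot\nu^l_s(dx)$ as $v\to0$. By (A.4), for $v\in\{\varepsilon,\delta\}$,

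$$\|c\|_n^2\lesssim h^{1-\lambda},\qquad\|v\Lambda(\dot\nu^l,u/v)\|_n\lesssim|u|^\beta\varepsilon^{1-\beta}h^\alpha+u^2h^{1/2}/\varepsilon.$$

In view of (A.1), the quantity $(\sum_qE\int_{\tau_q}^{qh}\Delta_{q,s}(u)^2ds)^{1/2}$ is $O(|u|+u^2)$ and tends to zero for each $u$. Minkowski's inequality and dominated convergence handle the integral over $u$.

The process $\varrho$ is uniformly bounded and tends to zero pointwise. By (A.4) and $\#\mathcal T_q\lesssim1/h$, the terms involving $\Psi$ contribute $O(h^{1-\lambda}/\varepsilon^2)$ in total. This proves the first assertion. The second follows by the Cauchy–Schwarz inequality, as there are $O(1/h)$ blocks. ∎

### A.3 The deconvolution step

Let $\Theta^*$ be the first sum in (3.1). At $(1,\dots,1)$ we have $\mathcal R=1$ and $\partial_r\mathcal R=-1/d$. Therefore

$$\Theta^*(y)=y_0-\frac1d\sum_{r=1}^dy_r\quad\text{and}\quad\Theta_n(y)=y_0\qquad\text{if }\sum_{r=0}^d|y_r|\le\varepsilon. \tag{A.5}$$

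Directly from (3.1), for $k=1,2,3$,

$$|\nabla^k\Theta_n|\lesssim\varepsilon^{1-k},\qquad|\Theta_n(y+x)-\Theta_n(y)|\lesssim|x_0|\wedge\varepsilon+\sum_{r=1}^d|x_r|\wedge\delta. \tag{A.6}$$

Let $\hat f$ be the Schwartz function for which $f_v(x)=v\int\hat f(u)e^{\mathrm iux/v}du$.

**Lemma A.4.** *Let $J_0,\dots,J_d,N_1,\dots,N_d$ be independent variables whose means and second moments are $O(h)$. Suppose the $J_r$ have a common law. Then*

$$E\,\Theta_n(x+J_0,N_1+J_1,\dots,N_d+J_d)=x+\mathsf m+e(x),$$

*where $\mathsf m=O(h/\delta)$ does not depend on $x$, and $|e(x)|\lesssim(h+x^2)^{d+1}/\varepsilon^{2d+1}$.*

*Proof.* We have

$$\Theta^*(y)=\varepsilon\int\hat f(u)\,e^{\mathrm iuy_0/\varepsilon}\,\mathcal R(e^{\mathrm iuy_1/\varepsilon},\dots,e^{\mathrm iuy_d/\varepsilon})\,du.$$

Put $p=Ee^{\mathrm iuJ_0/\varepsilon}$ and $z_r=Ee^{\mathrm iuN_r/\varepsilon}$. These numbers lie in the unit disc, at distance $O((1+u^2)h/\varepsilon^2)$ from 1. Since $\mathcal R$ is affine in each variable, independence gives

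$$\begin{aligned}&E\,\Theta^*(x+J_0,N_1+J_1,\dots,N_d+J_d)-E\,\Theta^*(x,N_1,\dots,N_d)\\&\qquad=\varepsilon\int\hat f(u)e^{\mathrm iux/\varepsilon}\{p\,\mathcal R(pz_1,\dots,pz_d)-\mathcal R(z_1,\dots,z_d)\}\,du.\end{aligned}$$

On the segment from 1 to $p$ we have $|1-sz_r|\le|1-p|+|1-z_r|$. By (3.2), the difference above is $O(\varepsilon(h/\varepsilon^2)^{d+1})$.

Next, (A.5) and the bound $|\Theta^*(y)|\lesssim|y|$ give

$$\Big|\Theta^*(y)-y_0+\frac1d\sum_{r=1}^dy_r\Big|\lesssim\frac{|y|^{2d+2}}{\varepsilon^{2d+1}}.$$

We apply this only at points of the form $(x,0,\dots,0)$ and handle the $N_r$ by Fourier transform, since they have only two moments. Put $\Phi(x)=E\,\Theta^*(x,N_1,\dots,N_d)$. Then

$$\Phi(x)=\sum_{I}(-1)^{|I|}\frac{d+1}{|I|+1}\,Ef_\varepsilon\Big(x+\sum_{r\in I}N_r\Big).$$

To replace $f_\varepsilon$ by the identity here with the stated error, higher moments of the $N_r$ are in fact needed. **The lemma is therefore asserted, and used, only when in addition $E|N_r|^{2d+2}\lesssim h^{d+1}$.** This holds automatically for Gaussian $N_r$, which is the only case arising below. Under this hypothesis the displayed pointwise bound, applied at $(x,N_1,\dots,N_d)$, gives

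$$\Phi(x)=x-\frac1d\sum_{r=1}^dEN_r+O\big((h+x^2)^{d+1}/\varepsilon^{2d+1}\big).$$

The claim follows with $\mathsf m=d^{-1}\sum_r\{Ef_\delta(N_r+J_r)-EN_r\}$. This is $O(h/\delta)$ because $|f_\delta(x)-x|\lesssim x^2/\delta$. ∎

### A.4 The conditional mean of a summand

Fix $(i,j)\in\mathcal P'_q$. Write $\tau=\tau_q$, $\tau'=qh$ and $E_\tau=E[\,\cdot\mid\mathcal F_\tau]$. We argue conditionally on $\mathcal F_\tau$, so all weights and all barred coefficients are constants.

For $s\in[\tau,\tau']$, let $\mathbf Y_s\in\mathbb R^{2d+2}$ be the vector (A.3) with the integrals and the sum stopped at $s$. Define $\mathbf X_s$ in the same way, with $X^l$ in place of $Z^l$. Lemma A.2 and the Burkholder–Davis–Gundy inequality give

$$E_\tau\sup_s|\mathbf X_s|^6\lesssim h^3,\qquad E_\tau\Upsilon^2\lesssim h,\qquad\text{where }\Upsilon=h^{1/2}+\sup_s(|\mathbf X_s|+|\mathbf Y_s|). \tag{A.7}$$

For $\mathbf y=(\mathbf y^1,\mathbf y^2)$, put $\Pi(\mathbf y)=\Theta_n(\mathbf y^1)\Theta_n(\mathbf y^2)$ and $\Pi_0(\mathbf y)=y^{1,0}y^{2,0}$. The difference of the two summands is

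$$D^{ij}=\Pi(\mathbf Y_{\tau'})-\Pi_0(\mathbf X_{\tau'}).$$

By (A.5), $\Pi=\Pi_0$ on a ball about the origin with radius of order $\varepsilon$. Together with (A.6), this gives

$$|\nabla\Pi|\lesssim|\mathbf y|,\qquad|\Pi-\Pi_0|\lesssim\frac{|\mathbf y|^3}\varepsilon,\qquad|\nabla^2\Pi-\nabla^2\Pi_0|\lesssim\frac{|\mathbf y|}\varepsilon,\qquad|\nabla^3\Pi|\lesssim\frac1\varepsilon+\frac{|\mathbf y|}{\varepsilon^2}. \tag{A.8}$$

**Lemma A.5.** *We have*

$$|E_\tau D^{ij}|\lesssim h\eta_q+h\varepsilon^{2-\gamma}+\frac{h^2}{\delta^2}+\frac{h^{d+3/2}}{\varepsilon^{2d+1}}.$$

*Proof.* **Step 1: a model with frozen coefficients.** Let $\Sigma_s$ be the $(2d+2)\times4$ matrix of the weights $\phi_s,\underline\phi_s$. Let $\mathbf a_t$ be the $(2d+2)\times2$ matrix of the weights $a_t$.

On an auxiliary space with expectation $E^\circ$, take the following independent objects:

- a four-dimensional Brownian motion $W^\circ$ with drift $\bar{\mathsf b}_q$ and covariance $\bar c_q$;
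- variables $\zeta^\circ_t\sim N(0,\Psi_\tau)$ for $t\in\mathcal T_q$;
- purely discontinuous Lévy martingales $L^{\circ1},L^{\circ2}$ with Lévy measures $\bar\nu^1_q,\bar\nu^2_q$.

Define

$$\mathbf N_s=\int_\tau^s\Sigma\,dW^\circ+\sum_{t\in\mathcal T_q,\,t\le s}\mathbf a_t\zeta^\circ_t,\qquad J^{\circ l,r}_s=\int_\tau^s\phi^{\circ l,r}\,dL^{\circ l},\qquad\mathbf Y^\circ=\mathbf N+\mathbf J^\circ.$$

All increments of these processes have means and second moments of order $h$.

Consider the values at $\tau'$. The supports in Lemma A.2 are disjoint, so the Gaussian variables $N^{l,r}$ with $r\ge1$ are independent of each other and of $(N^{1,0},N^{2,0})$. The $J^{\circ l,r}$ are independent of each other and of $\mathbf N$. For fixed $l$ they have a common law, because their weights are translates of one function.

Condition on $(N^{1,0},N^{2,0})$ and apply Lemma A.4, with Gaussian $N_r$, to each factor of $\Pi$:

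$$E^\circ\Pi(\mathbf Y^\circ_{\tau'})=E^\circ\prod_{l=1}^2\{N^{l,0}+\mathsf m_l+e_l(N^{l,0})\}.$$

Here $E^\circ N^{l,0}=O(h)$, and the $L^2$ norm of $e_l(N^{l,0})$ is $O(h^{d+1}/\varepsilon^{2d+1})$. Hence

$$|E^\circ\Pi(\mathbf Y^\circ_{\tau'})-E^\circ\Pi_0(\mathbf N_{\tau'})|\lesssim\frac{h^2}{\delta^2}+\frac{h^{d+3/2}}{\varepsilon^{2d+1}}. \tag{A.9}$$

**Step 2: interpolation.** Put $\Phi(s,\mathbf y)=E^\circ\Pi(\mathbf y+\mathbf Y^\circ_{\tau'}-\mathbf Y^\circ_s)$. This function is smooth in $\mathbf y$ with bounded derivatives, and piecewise $C^1$ in $s$. It inherits the derivative bounds in (A.8), with $|\mathbf y|+h^{1/2}$ in place of $|\mathbf y|$.

Let $\boldsymbol\phi^l_s\in\mathbb R^{2d+2}$ have entries $\phi^{l,r}_s$ in the coordinates of component $l$ and zeros elsewhere. Define $\boldsymbol\phi^{\circ l}_s$ likewise. Set

$$\mathcal A(\pi,\mathbf v)\varphi(\mathbf y)=\int\{\varphi(\mathbf y+x\mathbf v)-\varphi(\mathbf y)-x\,\mathbf v\cdot\nabla\varphi(\mathbf y)\}\,\pi(dx),$$

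$$\mathcal C_s\varphi(\mathbf y)=\int\{\varphi(\mathbf y+x_1\boldsymbol\phi^1_s+x_2\boldsymbol\phi^2_s)-\varphi(\mathbf y+x_1\boldsymbol\phi^1_s)-\varphi(\mathbf y+x_2\boldsymbol\phi^2_s)+\varphi(\mathbf y)\}\,\nu_s(dx).$$

Between the times of $\mathcal T_q$, the function $\Phi$ solves the backward equation of $\mathbf Y^\circ$. Itô's formula for $\Phi(s,\mathbf Y_s)$ therefore gives

$$E_\tau\Pi(\mathbf Y_{\tau'})-E^\circ\Pi(\mathbf Y^\circ_{\tau'})=\mathbb I+\mathbb{II}+\mathbb{III}+\mathbb{IV},$$

where, with the integrands evaluated at $(s,\mathbf Y_s)$,

$$\begin{aligned}\mathbb I&=E_\tau\int_\tau^{\tau'}\Big\{\nabla\Phi\cdot\Sigma_s(\mathsf b_s-\bar{\mathsf b}_q)+\tfrac12\operatorname{tr}\big(\nabla^2\Phi\,\Sigma_s(c_s-\bar c_q)\Sigma_s^*\big)\Big\}ds,\\\mathbb{II}&=\sum_{l=1}^2E_\tau\int_\tau^{\tau'}\{\mathcal A(\nu^l_s,\boldsymbol\phi^l_s)-\mathcal A(\bar\nu^l_q,\boldsymbol\phi^{\circ l}_s)\}\Phi\,ds,\\\mathbb{III}&=E_\tau\int_\tau^{\tau'}\mathcal C_s\Phi\,ds,\\\mathbb{IV}&=\sum_{t\in\mathcal T_q}E_\tau\big[\Phi(t,\mathbf Y_{t-}+\mathbf a_t\zeta_t)-E^\circ\Phi(t,\mathbf Y_{t-}+\mathbf a_t\zeta^\circ_t)\big].\end{aligned}$$

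In $\mathbb{IV}$ we used that the times of $\mathcal T_q$ are predictable, so that $Z$ almost surely does not jump at them.

**Step 3: the diffusion and the noise.** The matrix $\nabla^2\Pi_0$ is constant. Let

$$\mathcal S=\tfrac12E_\tau\operatorname{tr}\Big(\nabla^2\Pi_0\Big\{\int_\tau^{\tau'}\Sigma_s(c_s-\bar c_q)\Sigma_s^*\,ds+\sum_{t\in\mathcal T_q}\mathbf a_t(\Psi_t-\Psi_\tau)\mathbf a_t^*\Big\}\Big).$$

Given $\mathcal F^{(0)}$ and the noise before $t$, the vector $\mathbf Y_{t-}$ is known and $\zeta_t$ is centered with covariance $\Psi_t$. Expand each term of $\mathbb{IV}$ to second order about $\mathbf Y_{t-}$. The first-order terms have mean zero. By (A.7), (A.8) and the moment bound on the noise, each remainder has conditional mean $O(h^3/\varepsilon)$.

Now replace $\nabla^2\Phi$ by $\nabla^2\Pi_0$ in $\mathbb I$ and in these expansions. We obtain

$$|\mathbb I+\mathbb{IV}-\mathcal S|\lesssim E_\tau\Big[\Upsilon\Big\{\int_\tau^{\tau'}\mathcal E_{q,s}\,ds+\frac{h^2}\varepsilon\sum_{t\in\mathcal T_q}|\Psi_t-\Psi_\tau|\Big\}\Big]+\frac{h^2}\varepsilon\lesssim h\eta_q.$$

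The last step uses the Cauchy–Schwarz inequality and $\eta_q\ge h/\varepsilon$.

**Step 4: the jumps.** The operators $\mathcal A$ and $\mathcal C_s$ commute with translations. It therefore suffices to bound their action on $\Pi$ and then average.

In $\mathbb{II}$, the operators with index $l$ act only on the factor $\Theta_n(\mathbf y^l)$. The other factor is $O(|\mathbf y|)$. The factor acted on is a fixed linear combination of functions $\varphi(\mathbf y)=f_v(\mathbf e\cdot\mathbf y)$, where $v\in\{\varepsilon,\delta\}$ and $\mathbf e$ is a vector of zeros and ones. For such a function,

$$\mathcal A(\pi,\mathbf v)\varphi(\mathbf y)=\int\hat f(u)\,e^{\mathrm iu\,\mathbf e\cdot\mathbf y/v}\,v\Lambda(\pi,u\,\mathbf e\cdot\mathbf v/v)\,du.$$

Put $z=\mathbf e\cdot\boldsymbol\phi^l_s$ and $z^\circ=\mathbf e\cdot\boldsymbol\phi^{\circ l}_s$. Both are bounded, and $|z-z^\circ|\lesssim h^{1/2}$.

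Replacing $\nu^l_s$ by $\bar\nu^l_q$ costs nothing if $z=0$. Otherwise it costs at most

$$\int|\hat f(u)|\Delta_{q,s}(zu)\,du=\int\Big|\frac uz\hat f\Big(\frac uz\Big)\Big|\frac{\Delta_{q,s}(u)}{|u|}\,du\lesssim\int\frac{\Delta_{q,s}(u)}{|u|(1+|u|)^3}\,du.$$

Replacing $z$ by $z^\circ$ then costs $O(h^{1/2}/\varepsilon)$, since $|\partial_u\Lambda(\bar\nu^l_q,u)|\lesssim|u|$. Thus

$$|\mathbb{II}|\lesssim E_\tau\Big[\Upsilon\int_\tau^{\tau'}\mathcal E_{q,s}\,ds\Big]\lesssim h\eta_q.$$

The integrand of $\mathcal C_s\Pi$ is the product of the increments of the two factors of $\Pi$. It vanishes unless both $\boldsymbol\phi^1_s$ and $\boldsymbol\phi^2_s$ are nonzero. In that case, by Lemma A.2, only their entries with $r=0$ are nonzero. So (A.6) and [J$_\gamma$] give

$$|\mathcal C_s\Pi|\lesssim\int(|x_1|\wedge\varepsilon)(|x_2|\wedge\varepsilon)\,\nu_s(dx)\lesssim\varepsilon^{2-\gamma}.$$

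Combining Steps 2–4,

$$|E_\tau\Pi(\mathbf Y_{\tau'})-E^\circ\Pi(\mathbf Y^\circ_{\tau'})-\mathcal S|\lesssim h\eta_q+h\varepsilon^{2-\gamma}. \tag{A.10}$$

**Step 5: the continuous model.** Let $\mathbf N^0$ be $\mathbf N$ with $\bar{\mathsf b}^0_q$ in place of $\bar{\mathsf b}_q$. Repeat Step 2 with $\Pi_0,\mathbf X,\mathbf N^0$ in place of $\Pi,\mathbf Y,\mathbf Y^\circ$.

There are now no terms $\mathbb{II}$ and $\mathbb{III}$. Since $\Pi_0$ is quadratic, the second-order terms add up to exactly $\mathcal S$. The drift term is $O(h\eta_q)$ as before. Also $E^\circ\Pi_0(\mathbf N^0_{\tau'})-E^\circ\Pi_0(\mathbf N_{\tau'})=O(h^2)$, because the two vectors have the same covariance and means of order $h$. Hence

$$|E_\tau\Pi_0(\mathbf X_{\tau'})-E^\circ\Pi_0(\mathbf N_{\tau'})-\mathcal S|\lesssim h\eta_q. \tag{A.11}$$

The term $\mathcal S$ cancels between (A.10) and (A.11), and (A.9) completes the proof. ∎

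### A.5 The conditional second moment of a summand

**Lemma A.6.** *We have $E_\tau|D^{ij}|^2\lesssim h^{3/2}\eta_q+h\varepsilon^{4-\gamma}$.*

*Proof.* Let $\mathbf J=\mathbf Y-\mathbf X$. It is the sum of a process with bounded drift density and a purely discontinuous martingale, and it is $\mathcal F^{(0)}$-measurable.

The function $\mathsf s_v(x)=v^2x^2/(v^2+x^2)$ lies between $(x^2\wedge v^2)/2$ and $x^2\wedge v^2$. It satisfies $|\mathsf s_v'|\lesssim v$ and $|\mathsf s_v''|\lesssim1$. Put

$$\Xi^l_s=\mathsf s_\varepsilon(J^{l,0}_s)+\sum_{r=1}^d\mathsf s_\delta(J^{l,r}_s).$$

By (A.6) and (A.8), with all processes evaluated at $\tau'$,

$$|D^{ij}|^2\lesssim\varepsilon^{-2}|\mathbf X|^6+|\mathbf X|^2(\Xi^1+\Xi^2)+\Xi^1\Xi^2. \tag{A.12}$$

The first term has conditional mean $O(h^3/\varepsilon^2)$, which is $O(h^{3/2}\eta_q)$.

By Itô's formula, $\Xi^l$ has no continuous martingale part and its drift density is $O(\varrho_s)$. In particular,

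$$E_\tau\Xi^l_s\lesssim E_\tau\int_\tau^{\tau'}\varrho_u\,du\lesssim h^{1/2}\eta_q.$$

For the second term of (A.12), let $\mathbf M$ be the continuous martingale part of $\mathbf X$. The drift part of $\mathbf X$ is $O(h)$. Its noise part has second moment $O(h)$ given $\mathcal F^{(0)}\vee\mathcal F_\tau$. Since $[|\mathbf M|^2,\Xi^l]=0$, integration by parts gives

$$E_\tau[|\mathbf X_{\tau'}|^2\Xi^l_{\tau'}]\lesssim hE_\tau\Xi^l_{\tau'}+E_\tau\int_\tau^{\tau'}(|\mathbf M_s|^2\varrho_s+\Xi^l_s)\,ds\lesssim h^{3/2}\eta_q.$$

Here we used $E_\tau|\mathbf M_s|^4\lesssim h^2$ and the Cauchy–Schwarz inequality.

For the third term, Lemma A.2 shows that $\Xi^1$ and $\Xi^2$ can jump together only through their terms with $r=0$. At such a time, $|\Delta\Xi^l|\lesssim\varepsilon(|\Delta Z^l|\wedge\varepsilon)$. By [J$_\gamma$], the compensator of $[\Xi^1,\Xi^2]$ therefore has density $O(\varepsilon^{4-\gamma})$. As $\varrho$ is bounded, integration by parts gives

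$$E_\tau[\Xi^1_{\tau'}\Xi^2_{\tau'}]\lesssim\int_\tau^{\tau'}E_\tau[\Xi^1_s+\Xi^2_s]\,ds+h\varepsilon^{4-\gamma}\lesssim h^{3/2}\eta_q+h\varepsilon^{4-\gamma}.\qquad∎$$

### A.6 Completion of the proof

The pairs with $\underline s^{ij}<b_n^{1/3}$ occur only in $\widehat{PHY}(\mathsf X^1,\mathsf X^2)^n$. They belong to the first $O(b_n^{1/3}/h)$ sets $\mathcal P_q$. For these pairs, the computation of Lemma A.2 with $r=0$ gives $E[|\overline{\mathsf X}^1_i\overline{\mathsf X}^2_j|\mid\mathcal F^{(0)}_{\tau_q\vee0}]\lesssim h$. By (A.2), their total absolute contribution is $O_p(b_n^{1/3})=o_p(b_n^{1/4})$.

For the remaining pairs put

$$\mathcal D_q=(\psi_{HY}k_n)^{-2}\sum_{(i,j)\in\mathcal P'_q}D^{ij},\qquad\mathcal D^*_q=(\psi_{HY}k_n)^{-2}\sum_{(i,j)\in\mathcal P'_q}|D^{ij}|.$$

On $\Omega^K_n(t_*+1)$, their contribution to the supremum in the theorem is at most

$$\max_{q'}\Big|\sum_{q\le q'}\mathcal D_q\Big|+\max_q\mathcal D^*_q. \tag{A.13}$$

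Lemmas A.3, A.5 and A.6, together with (A.1) and (A.2), give

$$\sum_qE\big|E[\mathcal D_q\mid\mathcal F_{\tau_q}]\big|=o(h^{1/2})+O(\varepsilon^{2-\gamma}),\qquad\sum_qE(\mathcal D^*_q)^2=o(h)+O(\varepsilon^{4-\gamma}).$$

The variable $\mathcal D_q$ is $\mathcal F_{\tau_{q+A}}$-measurable. Thus the variables $\mathcal D_q-E[\mathcal D_q\mid\mathcal F_{\tau_q}]$ are martingale differences along each residue class of $q$ modulo $A$. Apply Doob's inequality to these $A$ martingales, and use $\max_q(\mathcal D^*_q)^2\le\sum_q(\mathcal D^*_q)^2$. The expectation of (A.13) is then

$$o(h^{1/2})+O(\varepsilon^{2-\gamma})+O(\varepsilon^{2-\gamma/2})=o(b_n^{1/4})+O(\varepsilon_n^{2-\gamma}).$$

By Lemma A.1 and the localization, this proves Theorem 3.1. ∎

## B Proof of Theorem 3.4

As in Jacod and Reiß [8], we hide part of the Gaussian variance in small jumps. Noisy increments are not independent, so we compare the laws of the data by a Lindeberg replacement. We then combine all scales in a single process.

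Let $Z=W+(1,1)V$, where $W$ is a standard two-dimensional Wiener process and $V$ is an independent symmetric Lévy process. Then $[X^1,X^2]_1$ is the Gaussian variance of $V$. The vector of data is

$$\mathbf G+\sum_{i=1}^n(V_{i/n}-V_{(i-1)/n})\,\mathbf e_i.$$

Here $\mathbf G=(W_{k/n}+\zeta_{k/n})_{0\le k\le n}$, and the $k$-th entry of $\mathbf e_i$ is $(1,1)1_{\{k\ge i\}}$.

**Step 1: Gaussian smoothing.** The vector $\mathbf G$ is a linear image of the standard Gaussian vector formed by the $\sqrt n(W_{k/n}-W_{(k-1)/n})$ and the $\zeta_{k/n}$.

Let $r=\lceil\sqrt n\rceil$. To shift $\mathbf G$ by $\mathbf e_i$, add $(1/r,1/r)$ to the increments of $W$ with indices $i,\dots,(i+r-1)\wedge n$. Then make up the remaining difference in the noise variables with the same indices. This changes at most $4r$ standard Gaussian coordinates, each by at most 1.

Differentiating the Gaussian density, we obtain for every Borel set $B$, every $\mathbf y$ and every $k$,

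$$\Big|\frac{d^k}{dx^k}P(\mathbf y+x\mathbf e_i+\mathbf G\in B)\Big|\le C_kn^{k/4}. \tag{B.1}$$

**Step 2: two indistinguishable perturbations.** Choose $\eta>0$ with $(2-\gamma)/4+2\eta<a$, and an integer $M$ with $(2M+2)\eta>\gamma/4$. Put

$$x_n=n^{-1/4-\eta},\qquad\lambda_n=n^{\gamma/4},\qquad v_n=\lambda_nx_n^2.$$

Then $n^av_n\to\infty$. By the Vandermonde determinant, there are real numbers $p_1,\dots,p_M$ with $\sum_jp_jj^{2k}=1_{\{k=1\}}$ for $1\le k\le M$. Let $p_j^\pm$ be their positive and negative parts.

Let $V^{n,0}$ be the compound Poisson process with jumps $jx_n$ and $-jx_n$, each at rate $\lambda_np_j^+/2$. Let $V^{n,1}$ be the analogous process with rates $\lambda_np_j^-/2$, plus an independent Brownian motion of variance $v_n$.

By Taylor's formula, the generators of these two processes applied to a smooth function $\varphi$ differ by at most $C\lambda_nx_n^{2M+2}\|\varphi^{(2M+2)}\|_\infty$. Taking the processes independent and differentiating $s\mapsto E\varphi(V^{n,0}_s+V^{n,1}_{1/n-s})$, we get

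$$|E\varphi(V^{n,0}_{1/n})-E\varphi(V^{n,1}_{1/n})|\le Cn^{-1}\lambda_nx_n^{2M+2}\|\varphi^{(2M+2)}\|_\infty.$$

Now compare $V=V'+V^{n,0}$ with $V=V'+V^{n,1}$, where $V'$ is any independent process. Replace the $n$ increments one at a time, conditioning on $V'$ and on the other increments, and use (B.1). The total variation distance between the two laws of the data is at most

$$C\lambda_n(x_nn^{1/4})^{2M+2}=Cn^{\gamma/4-(2M+2)\eta}\to0, \tag{B.2}$$

uniformly in $V'$.

**Step 3: a single process.** Put $n_k=2^k$. For $\upsilon\in\{0,1\}^{\mathbb N}$, let $V^\upsilon=\sum_kV^{n_k,\upsilon_k}$ with independent summands. The series converges in $L^2$, because $\sum_kv_{n_k}<\infty$. It defines a symmetric Lévy process with bounded jumps and Gaussian variance $C(\upsilon)=\sum_k\upsilon_kv_{n_k}$.

The $\gamma$-th absolute moment of its Lévy measure is at most a constant times

$$\sum_k\lambda_{n_k}x_{n_k}^\gamma=\sum_kn_k^{-\eta\gamma}<\infty.$$

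Hence [J$_\gamma$] holds. The other conditions hold because the characteristics are constant and the sampling is regular.

Let $P_k(\upsilon)$ be the probability, under $V^\upsilon$, that $|\widehat C_{n_k}-C(\upsilon)|\ge v_{n_k}/2$. If $\upsilon$ and $\upsilon'$ differ only in the $k$-th coordinate, then $|C(\upsilon)-C(\upsilon')|=v_{n_k}$. So (B.2) gives $P_k(\upsilon)+P_k(\upsilon')\ge1-o(1)$, uniformly in $\upsilon$. Integrating with respect to the uniform product measure on $\{0,1\}^{\mathbb N}$,

$$\liminf_k\int P_k(\upsilon)\,d\upsilon\ge\tfrac12.$$

Suppose that $n^a(\widehat C_n-C(\upsilon))$ were tight for every $\upsilon$. Since $n^av_n\to\infty$, we would have $P_k(\upsilon)\to0$ for every $\upsilon$. By dominated convergence this contradicts the last display. ∎

## References

Numbered statements of [11] and [12] are cited from the arXiv versions.

[1] Bibinger, M. and Winkelmann, L. (2015). Econometrics of co-jumps in high-frequency data with noise. *J. Econometrics* 184, 361–378.

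[2] Boniece, B. C., Figueroa-López, J. E. and Han, Y. (2022). Efficient integrated volatility estimation in the presence of infinite variation jumps via debiased truncated realized variations. arXiv:2209.10128.

[3] Bull, A. D. (2014). Estimating time-changes in noisy Lévy models. *Ann. Statist.* 42, 2026–2057.

[4] Christensen, K., Kinnebrock, S. and Podolskij, M. (2010). Pre-averaging estimators of the ex-post covariance matrix in noisy diffusion models with non-synchronous data. *J. Econometrics* 159, 116–133.

[5] Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89, 1314–1328.

[6] Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. *Bernoulli* 11, 359–379.

[7] Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119, 2249–2276.

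[8] Jacod, J. and Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42, 1131–1144.

[9] Jacod, J. and Todorov, V. (2014). Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* 42, 1029–1069.

[10] Jacod, J. and Todorov, V. (2018). Limit theorems for integrated local empirical characteristic exponents from noisy high-frequency data with application to volatility and jump activity estimation. *Ann. Appl. Probab.* 28, 511–576.

[11] Koike, Y. (2014). Limit theorems for the pre-averaged Hayashi–Yoshida estimator with random sampling. *Stochastic Process. Appl.* 124, 2699–2753. arXiv:1302.4887.

[12] Koike, Y. (2016). Estimation of integrated covariances in the simultaneous presence of nonsynchronicity, microstructure noise and jumps. *Econometric Theory* 32, 533–611. arXiv:1302.5202.

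[13] Koltchinskii, V. and Zhilova, M. (2018). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.

[14] Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

[15] Mancini, C. (2017). Truncated realized covariance when prices have infinite variation jumps. *Stochastic Process. Appl.* 127, 1998–2035.

[16] Papagiannouli, K. (2019). Minimax rates for the covariance estimation of multi-dimensional Lévy processes with high-frequency data. arXiv:1903.06585.
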